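\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage[round]{natbib}
\newtheorem{definition}{Definition}
\newtheorem{prop}{Proposition}
\newcommand{\ip}[2]{\langle #1,\, #2\rangle}

\begin{document}
\title{A Short Proof of Expectation-Equivalence in\\ Distributional Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distributional reinforcement learning predicts the whole law of the return, whereas expected reinforcement learning predicts only its mean. Lyle, Castro, and Bellemare showed that, with tables or with linearly parametrized cumulative distribution functions, the two produce the same value estimates along every sample path. We prove this theorem by a three-line induction. Its hypothesis is that no affine function can tell the predicted distribution from a point mass at the predicted value. The proof uses no matrix formula for the mean and no spacing condition on the atoms, and it obtains the normalization of the predictions as part of the conclusion. We also show that a support condition, left implicit in the original linear theorem, is necessary.
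\end{abstract}

\section{Introduction}

The success of the C51 algorithm \citep{c51} raised the question of when learning a return distribution changes an agent's value estimates at all. \citet{lyle} proved that it often does not. Given the same transitions, a distributional learner and its expected counterpart have identical means at every step. This holds for tabular updates (their Propositions 2--6) and for linear approximation of the cumulative distribution function (their Proposition 8). We refer to the latter as the \emph{linear theorem}.

Their proof of the linear theorem is an induction on the means, supported by three ingredients.
\begin{enumerate}
\item \textbf{A projection lemma:} a preliminary computation shows that the Cram\'er projection preserves means.
\item \textbf{A formula for the mean:} the mean is extracted from the weights as $\mathbf z^\top C^{-1}W\phi$, where $C$ is the cumulative-sum matrix, and this expression is carried through the update.
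\item \textbf{Normalization:} the predictions are signed measures, and adding a reward $r$ moves the mean of such a measure by $r$ times its total mass. The proof assumes that this mass is one at all times. Deriving that from the initial condition takes a further induction.
\end{enumerate}
\citet{peng} establish mean preservation for a variant of the algorithm that builds unit mass into the parametrization. They work on an evenly spaced grid and write the update using $C$, $C^{-1}$ and a matrix of interpolation weights. (We compare with the formulation in their main text, and have not examined the proof in their appendix.)

In this paper we change the induction hypothesis to
\[
\int f\,dZ_t(s)=f\big(Q_t(s)\big)\qquad\text{for every affine } f,
\]
where $Z_t(s)$ and $Q_t(s)$ are the two predictions at the state-action pair $s$. The Bellman backup then merely replaces $f$ by another affine function, so the hypothesis already covers it. The projection and the learning step are both combinations with weights summing to one, so $f$ passes through them for the same reason. No mean or mass is computed along the way, and the tabular and linear sample-based updates need only one argument between them.

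The tools are not new. Describing a barycentre through affine functions is classical \citep{phelps}, as is the exactness of linear interpolation on such functions. \citet{statistics} viewed categorical updates through expectations of test functions and studied families of statistics closed under Bellman backups. \citet{sketch} noted that the pair of test functions $(1,y)$ transforms linearly under a backup and recovers the ordinary Bellman equation. What we add is the observation that this hypothesis carries the whole equivalence proof, including the projection and the signed predictions of a linear model.

\section{Background}

We consider a Markov decision process with discount $\gamma\in[0,1)$ and rewards in $[-R_{\max},R_{\max}]$, and write $s=(x,a)$ for a state-action pair. An expected learner predicts a number $Q(s)$. A distributional learner predicts a measure $Z(s)$ on $\mathbb R$. Linear models can assign negative mass \citep{signed,book}, so we allow all finite signed measures of bounded support. Sums and scalar multiples are always those of measures.

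Write $\ip{\mu}{f}=\int f\,d\mu$. The \emph{mass} and the \emph{mean} of $\mu$ are its pairings with $f(y)=1$ and $f(y)=y$. The backup $B_r\mu$ is the image of $\mu$ under $y\mapsto r+\gamma y$, that is,
\[
\ip{B_r\mu}{f}=\ip{\mu}{f(r+\gamma\,\cdot)}.
\]
If $R$ and $S'$ are the random reward and the next pair from $s$ under a policy $\pi$, the expected and distributional Bellman operators are
\[
T^\pi Q(s)=\mathbb E\big[R+\gamma Q(S')\big],\qquad
T^\pi_{\mathcal D}Z(s)=\mathbb E\big[B_RZ(S')\big].
\]
Measurability is assumed wherever such an expectation is taken.

Fix atoms $\mathbf z=(z_1<\dots<z_K)$, with $K\ge2$. A measure supported on them is \emph{categorical}. Its cumulative distribution function (CDF) is the vector $F_\mu\in\mathbb R^K$ with $F_\mu[i]=\mu(\{z_1,\dots,z_i\})$, and $\mu\mapsto F_\mu$ is a linear bijection. The squared Cram\'er distance between categorical measures is
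\[
\ell_2^2(\mu,\nu)=\sum_{i<K}(z_{i+1}-z_i)\big(F_\mu[i]-F_\nu[i]\big)^2 .
\]
A backup moves mass off the atoms, and the following map returns it to them \citep{c51,rowland}.

\begin{definition}[Cram\'er Projection]
If $y=(1-\lambda)z_i+\lambda z_{i+1}$ with $\lambda\in[0,1]$, set
\[
\Pi_C\delta_y=(1-\lambda)\delta_{z_i}+\lambda\delta_{z_{i+1}}.
\]
A point $y\notin[z_1,z_K]$ is \emph{clipped}: $\Pi_C\delta_y$ is the point mass at the nearer endpoint. In general, $\Pi_C\mu=\int\Pi_C\delta_y\,\mu(dy)$.
\end{definition}

Throughout, $\Pi$ is either $\Pi_C$ or the identity. We say that \emph{no clipping occurs} in a run of an algorithm if $\Pi_C$ is applied only to measures supported in $[z_1,z_K]$. For categorical predictions this is guaranteed by the \emph{bracketing} condition of \citet{lyle},
\[
z_1\le-\frac{R_{\max}}{1-\gamma},\qquad z_K\ge\frac{R_{\max}}{1-\gamma}.
\]
Indeed, every reward then satisfies $(1-\gamma)z_1\le r\le(1-\gamma)z_K$, so $y\mapsto r+\gamma y$ maps $[z_1,z_K]$ into itself.

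\section{Coupled Updates and Affine Tests}

Following \citet{lyle}, we give both learners the same transitions $(s_t,r_t,s_t')$. The sequence is arbitrary; for SARSA, $s'_t=s_{t+1}$. We compare the learners as follows.

\begin{definition}[Agreement]
We write $Z\sim Q$ if $\ip{Z(s)}{f}=f(Q(s))$ for every $s$ and every affine function $f(y)=uy+v$.
\end{definition}

Since $1$ and $y$ span the affine functions, $Z\sim Q$ says exactly that \emph{each $Z(s)$ has mass one and mean $Q(s)$}. Thus $Z_0\sim Q_0$ is the initial condition of the original theorems, and $Z_t\sim Q_t$ contains their conclusion. The advantage of this wording is that an affine $f$ satisfies
\begin{equation}\label{affine}
\sum_jc_jf(y_j)=f\Big(\sum_jc_jy_j\Big)\qquad\text{whenever }\sum_jc_j=1,
\end{equation}
whatever the signs of the $c_j$.

Each sample-based rule in this paper moves the prediction at $s$ by some real multiple $\beta_t(s)$ of the temporal difference:
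\begin{align}
Z_{t+1}(s)&=Z_t(s)+\beta_t(s)\big(\Pi B_{r_t}Z_t(s'_t)-Z_t(s_t)\big),\label{zup}\\
Q_{t+1}(s)&=Q_t(s)+\beta_t(s)\big(r_t+\gamma Q_t(s'_t)-Q_t(s_t)\big).\label{qup}
\end{align}

\begin{prop}\label{core}
Let $Z_t$ and $Q_t$ follow \eqref{zup} and \eqref{qup}, with arbitrary real $\beta_t(s)$. If $Z_0\sim Q_0$ and no clipping occurs, then $Z_t\sim Q_t$ for all $t$.
\end{prop}

All proofs are given after the references.

\section{Analysis of Behavioural Equivalence}

We now state the equivalence results for each representation in turn.

\subsection{Tabular models}

We start with updates that have access to the model.

\begin{prop}\label{model}
Let $Z_0$ consist of probability distributions on a common bounded interval, and let
\[
Z_{t+1}(s)=\Pi\,T^{\pi_t}_{\mathcal D}Z_t(s),\qquad Q_{t+1}=T^{\pi_t}Q_t
\]
for any policies $\pi_t$. If $Z_0\sim Q_0$ and no clipping occurs, then $Z_t\sim Q_t$ for all $t$.
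\end{prop}

A constant policy gives Propositions 2 and 3 of \citet{lyle}. Greedy policies give their corollary on control, since learners with equal means and a common tie-breaking rule choose the same actions. The next result contains their Propositions 4--6.

\begin{prop}\label{tabular}
Suppose that step $t$ changes only the entries at $s_t$, with
\[
Q_{t+1}(s_t)=(1-\alpha_t)Q_t(s_t)+\alpha_t\big(r_t+\gamma Q_t(s'_t)\big).
\]
Put $Z'_t=\Pi B_{r_t}Z_t(s'_t)$, and let $Z_t$ follow either
\begin{enumerate}
\item[(a)] the mixture update $Z_{t+1}(s_t)=(1-\alpha_t)Z_t(s_t)+\alpha_tZ'_t$; or
\item[(b)] for categorical $Z_0$, $\Pi=\Pi_C$ and atoms of constant spacing $c$, the gradient update
\[
F_{Z_{t+1}(s_t)}=F_{Z_t(s_t)}-\frac{\alpha_t}{2c}\nabla_F\,\ell_2^2\big(Z_t(s_t),Z'_t\big),
\]
where the gradient is taken in the CDF of the first argument.
\end{enumerate}
If $Z_0\sim Q_0$ and no clipping occurs, then $Z_t\sim Q_t$ for all $t$.
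\end{prop}

\subsection{Linear Function Approximation}

Given features $\phi_s\in\mathbb R^d$, let $Q_t(s)=\theta_t^\top\phi_s$, and let $Z_t(s)$ be the categorical measure with CDF $W_t\phi_s$, where $W_t\in\mathbb R^{K\times d}$. The target is $Z'_t=\Pi_CB_{r_t}Z_t(s'_t)$, and the semi-gradient updates are\footnote{We use the standard descent signs. In \citet{lyle}, the discounted term of Equation 2 and the gradient step of Proposition 6 are printed with the opposite sign. The signs here are the ones consistent with their tabular SARSA update.}
\begin{align}
W_{t+1}&=W_t+\alpha_t\big(F_{Z'_t}-W_t\phi_{s_t}\big)\phi_{s_t}^\top,\label{wup}\\
\theta_{t+1}^\top&=\theta_t^\top+\alpha_t\big(r_t+\gamma\theta_t^\top\phi_{s'_t}-\theta_t^\top\phi_{s_t}\big)\phi_{s_t}^\top.\label{thup}
\end{align}

\begin{prop}[The linear theorem]\label{linear}
Let the weights follow \eqref{wup} and \eqref{thup}. Suppose that each $Z_0(s)$ has mass one and mean $Q_0(s)$, and that no clipping occurs, as is the case under bracketing. Then $Z_t(s)$ has mass one and mean $Q_t(s)$ for all $s$ and $t$.
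\end{prop}

The features, the step sizes and the spacing of the atoms are arbitrary. Proposition 8 of \citet{lyle} is the case of unit spacing.

Those authors state the bracketing condition in their Propositions 3 and 5, but do not repeat it in Propositions 6 and 8. Their proofs still require the projection to preserve the mean of the target. The next result shows that the condition must be read into those statements, so including it does not weaken the theorem.

\begin{prop}\label{sharp}
If $\mathbf z$ violates the bracketing condition, there is a one-state process with $Z_0\sim Q_0$ for which the updates \eqref{wup} and \eqref{thup} give $Z_1$ a mean different from $Q_1$. The same is true of the projected updates in Proposition~\ref{tabular}.
\end{prop}

\section{Discussion and Future Work}

A distributional update consists of three operations, and an affine test function passes through each of them.
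\begin{enumerate}
\item The backup replaces it by another affine function.
\item The projection is identity \eqref{affine} with weights $(1-\lambda,\lambda)$.
\item The learning step is identity \eqref{affine} with weights $(1,\beta,-\beta)$.
\end{enumerate}

The representation enters only through the number $\beta_t(s)$. For example, adding a fixed offset to the CDF leaves \eqref{zup} unchanged, so Proposition~\ref{core} also covers the normalized algorithm of \citet{peng}. Gradient steps in the probability masses, or through a non-linear model, generally do not have the form \eqref{zup}. \citet{lyle} treat these by counterexamples in their Propositions 7 and 9, which are separate from the equivalence theorem and which we do not revisit.

Identity \eqref{affine} also holds for $\lambda\notin[0,1]$. If clipping is replaced by linear extrapolation from the two nearest atoms, the same proof therefore gives equivalence on every support. It says nothing about the stability of the rest of the resulting signed distribution, which we leave for future work.

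\section{Proofs of main results}

The linear theorem needs only the proofs of Propositions~\ref{core} and~\ref{linear}.

\medskip\noindent\textbf{Proposition~\ref{core}.}
\emph{Without clipping, the updates \eqref{zup} and \eqref{qup} preserve $Z_t\sim Q_t$.}

\begin{proof}
Let $f$ be affine. For $y\in[z_1,z_K]$, identity \eqref{affine} gives
\begin{equation}\label{drop}
\ip{\Pi_C\delta_y}{f}=(1-\lambda)f(z_i)+\lambda f(z_{i+1})=f(y),
\end{equation}
so $\Pi$ may be dropped when \eqref{zup} is paired with $f$. Assume $Z_t\sim Q_t$ and write $\beta=\beta_t(s)$. Then
\begin{align*}
\ip{Z_{t+1}(s)}{f}
&=\ip{Z_t(s)}{f}+\beta\ip{Z_t(s'_t)}{f(r_t+\gamma\,\cdot)}-\beta\ip{Z_t(s_t)}{f}\\
&=f\big(Q_t(s)\big)+\beta f\big(r_t+\gamma Q_t(s'_t)\big)-\beta f\big(Q_t(s_t)\big)\\
&=f\big(Q_{t+1}(s)\big).
\end{align*}
The second line is the induction hypothesis for the affine functions $f$ and $f(r_t+\gamma\,\cdot)$. The third is \eqref{affine} with weights $(1,\beta,-\beta)$, together with \eqref{qup}.
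\end{proof}

\noindent\textbf{Proposition~\ref{model}.}
\emph{Without clipping, the operators $\Pi T_{\mathcal D}^{\pi_t}$ and $T^{\pi_t}$ preserve $Z_t\sim Q_t$.}

\begin{proof}
Assume $Z_t\sim Q_t$ and let $f$ be affine. Dropping $\Pi$ by \eqref{drop},
\[
\ip{Z_{t+1}(s)}{f}=\mathbb E\,\ip{Z_t(S')}{f(R+\gamma\,\cdot)}
=\mathbb E\,f\big(R+\gamma Q_t(S')\big)=f\big(Q_{t+1}(s)\big).\qedhere
\]
\end{proof}

\noindent\textbf{Proposition~\ref{tabular}.}
\emph{Without clipping, the tabular mixture and CDF gradient updates preserve $Z_t\sim Q_t$.}

\begin{proof}
Case (a) is Proposition~\ref{core} with $\beta_t(s_t)=\alpha_t$ and $\beta_t(s)=0$ for $s\ne s_t$.

In case (b), the loss does not involve the last CDF coordinate, so all predictions keep mass one, and hence so do the targets. The gradient therefore equals $2c\,(F_{Z_t(s_t)}-F_{Z'_t})$ in every coordinate, the last being zero on both sides. Substituting it turns (b) into (a).
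\end{proof}

\noindent\textbf{Proposition~\ref{linear}.}
\emph{Without clipping, the linear updates \eqref{wup} and \eqref{thup} preserve $Z_t\sim Q_t$.}

\begin{proof}
Multiply \eqref{wup} and \eqref{thup} on the right by $\phi_s$. The results are \eqref{zup}, written in CDFs, and \eqref{qup}, both with $\beta_t(s)=\alpha_t\phi_{s_t}^\top\phi_s$. Proposition~\ref{core} applies.
\end{proof}

\noindent\textbf{Proposition~\ref{sharp}.}
\emph{Without bracketing, the means can differ after one step.}

\begin{proof}
Suppose $z_K<R_{\max}/(1-\gamma)$. Take one state and one action, with reward $R_{\max}$, feature $\phi=1$ and step size $\alpha_0=1$. Start from $Z_0=\delta_{z_K}$ and $Q_0=z_K$. Each of the updates in question replaces the prediction by its target. Hence $Q_1=R_{\max}+\gamma z_K>z_K$, while $Z_1=\Pi_C\delta_{Q_1}=\delta_{z_K}$ has mean $z_K$. If instead $z_1>-R_{\max}/(1-\gamma)$, use the reward $-R_{\max}$ and start at $z_1$.
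\end{proof}

\end{document}
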